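\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, mathtools, mathrsfs}
\let\labelindent\relax
\usepackage{enumitem}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\spanop}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}

\title{\LARGE \bf Two-dimensional signal generators identify generic stable analytic systems of known order:\\ A nonlinear fundamental lemma in the SISO case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear system of order \(n\) can be identified from its response to a linear signal generator only if the generator has dimension at least \(n+1\).
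We show that a generic nonlinearity removes this dependence on \(n\).
Consider an analytic single-input-single-output system with a stable minimal linearization, driven by a stable generator, and let their eigenvalues be rationally independent.
Perturb either the dynamics or the output map by a polynomial of sufficiently high degree.
For almost every perturbation and almost every initial state in the basin of attraction, one noise-free response to a generator of dimension two determines the input--output map.
Uniqueness holds among all analytic models of order at most \(n\) whose state stays bounded, with no parametrization and no state measurement.
Dimension two is necessary, and dimension one suffices within the input-affine class.
We also find the exact threshold when only a bound on the order is known, and we treat sinusoidal inputs.
Finally, we prove a discrete-time counterpart for invertible dynamics of known order with a randomly perturbed output map.
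\end{abstract}

\section{Introduction}

Willems' fundamental lemma~\cite{willems} tells us how rich an input must be for one trajectory to reveal a controllable linear system.
Its hypothesis cannot be weakened if all systems and initial states are to be covered~\cite{shakouri}.
Yang and Lee~\cite{yanglee} measured richness by the dimension \(N_g\) of a signal generator
\[
\dot w=S_gw,\qquad u=L_gw,
\]
and asked what is needed for \emph{almost all} systems and initial states.
For linear systems of order \(n\), the answer falls from \(2n+1\) to \(n+1\), because the transient supplies the other \(n\) dimensions.

We ask the same question for nonlinear systems about which only the order is known.
At first sight the problem is much harder.
The unknowns are functions of \(n+1\) variables, and the state at which they are evaluated is hidden.
Eliminating the state gives an input--output equation with an unknown function of \(2n+1\) variables, which a small generator samples only on a thin set.

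Earlier uniqueness results use either rich inputs or a prescribed model structure.
Realization theory starts from the responses to all inputs~\cite{sussmann}.
There is a single smooth input that distinguishes all analytic systems, but no analytic input does so~\cite{sontagwang}.
Generic experiments suffice for finitely many unknown parameters~\cite{sontag}, and families of pulses suffice for generic bilinear systems~\cite{swm}.
Recent single-trajectory results concern the coefficients of a known analytic dictionary~\cite{boulle,musavi}, while~\cite{loman} treats unknown functions inside a known equation.
In parametric adaptive control, it has been observed that nonlinearities can reduce the richness needed for convergence~\cite{lin}.

We show that, even without a parametrization, a generic nonlinear system needs a smaller generator than its linearization.
The reason is that every state-space model makes the output derivatives \emph{polynomials} in the input derivatives.
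If a model assigns one state to a continuum of different plant states, the plant must obey these polynomial laws along that continuum.
A linear plant can do so, but almost no other plant can.
Our proof of this fact uses the transversality method of the embedding theorems~\cite{takens,sauer,stark}.
Those theorems recover the plant state from the output together with the generator state.
That is also possible for a linear plant, however small the generator, so it does not imply identifiability.
What we must exclude is a model whose state mixes the two.

The paper makes three contributions.
\begin{enumerate}[label=(\alph*)]
\item For almost every smooth plant, a smooth model of order at most \(D-2\) that reproduces a regular \(D\)-dimensional family of responses is locally exact for all nearby inputs, on an open dense part of the family (Sections~IV-A and~IV-B).
\item For almost every stable analytic plant, a stable generator with rationally independent joint spectrum, and an order bound \(\bar n\ge n\), the condition \(N_g\ge\bar n-n+2\) is necessary and sufficient for identification from almost every initial state in the basin. Within the input-affine class, the condition is \(N_g\ge \bar n-n+1\) (Section~IV-C).
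\item For \(\bar n=n\), the threshold \(N_g=2\) also holds in discrete time, for invertible dynamics, a random analytic perturbation of the output map, and an infinite record (Section~V).
\end{enumerate}
In (a) and (b), ``almost every plant'' refers to polynomial perturbations of an explicit but high degree.
In (b) and (c), the competing models are analytic and have bounded state during the experiment.
All results concern uniqueness from exact data.

Section~II fixes the problem, and Section~III computes the dimension of the data that a generator produces.
Sections~IV and~V contain the main results, and Section~VI concludes.

\textit{Notation:}
Smooth means \(C^\infty\), and analytic means real analytic.
``Almost every'' refers to Lebesgue measure.
Eigenvalues are listed with multiplicity.
Nonzero numbers \(\mu_i\) are multiplicatively independent if \(\prod\mu_i^{k_i}=1\), with integers \(k_i\), forces every \(k_i\) to be zero.
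The eigen-coordinates of a vector are its coordinates in a complex eigenbasis.
For a vector-valued map \(\Phi\), \(\spanop(d\Phi)\) is the span of the differentials of its components.

\section{Preliminaries}

The \emph{plant} is a single-input-single-output (SISO) system
\begin{equation}\label{eq:plant}
\dot x=f(x,u)\in\R^n,\qquad y=h(x,u),
\end{equation}
where \(f\) and \(h\) are smooth on \(\R^n\times\R\).
Its input comes from
\begin{equation}\label{eq:gen}
\dot w=S_gw\in\R^{N_g},\quad w(0)=w_0,\qquad u=L_gw,
\end{equation}
where \(N_g\ge1\).
As in~\cite{yanglee}, the generator is taken to be minimal throughout.

\begin{assumption}\label{ass:gen}
\((L_g,S_g)\) is observable and \((S_g,w_0)\) is controllable.
\end{assumption}

\subsection{Informative data for nonlinear systems}

A \emph{model} of order \(\tilde n\) is another system of the same form,
\begin{equation}\label{eq:model}
\dot z=\tilde f(z,u)\in\R^{\tilde n},\qquad y=\tilde h(z,u).
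\end{equation}
A system is \emph{input-affine} if both of its maps are affine in \(u\).
We treat two settings at once by putting
\[
\kappa=\begin{cases}
2&\text{for general plants and models},\\
1&\text{for input-affine plants and models}.
\end{cases}
\]

Along solutions of~\eqref{eq:plant} we have \(y^{(j)}=h_j(x,u,\dot u,\ldots,u^{(j)})\), where \(h_0=h\) and
\begin{equation}\label{eq:hj}
h_{j+1}=\partial_xh_j\,f(x,u_0)+\sum_{i=0}^{j}\partial_{u_i}h_j\,u_{i+1}.
\end{equation}
Under~\eqref{eq:gen}, the \(i\)-th input derivative is \(u_i=L_gS_g^iw\), and we write
\[
Y_j(w,x)\coloneqq h_j(x,L_gw,\ldots,L_gS_g^jw).
\]
Define \(\tilde h_j\) and \(\tilde Y_j\) in the same way for~\eqref{eq:model}.
The following elementary fact restricts every model, whatever its order.

\begin{lemma}\label{lem:poly}
For fixed \((z,u_0)\), \(\tilde h_j\) is a polynomial of degree at most \(j\) in \(u_1,\ldots,u_j\).
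If the model is input-affine, then, for fixed \(z\), \(\tilde h_j\) is a polynomial of degree at most \(j+1\) in \(u_0,\ldots,u_j\).
\end{lemma}
\begin{proof}
Both claims hold for \(j=0\), and the recursion~\eqref{eq:hj} raises the degree by at most one.
\end{proof}

States \(x\) and \(z\) are \emph{equivalent} if the plant started at \(x\) and the model started at \(z\) give the same output for every continuous input, as long as both solutions exist.
For analytic systems this holds if and only if
\begin{equation}\label{eq:equiv}
h_j(x,\cdot)=\tilde h_j(z,\cdot)\quad\text{for all } j\ge0.
\end{equation}
Indeed, \eqref{eq:equiv} says that the outputs agree for polynomial inputs, and these approximate continuous inputs uniformly on compact intervals.

Suppose that the plant is analytic and that \((u,y)\) is recorded on \([0,T]\) for some \(T>0\).
Adapting the notion of informativity for identification in~\cite{informativity}, we call the data \emph{informative for order \(\bar n\)} if the following holds.
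Whenever an analytic model of order at most \(\bar n\), driven by~\eqref{eq:gen}, has bounded state on \([0,\infty)\) and output \(y\) on \([0,T]\), its initial state is equivalent to \(x(0)\).

The boundedness requirement cannot simply be dropped.
A clock \(\dot z=1\) with a suitable output map replays any analytic signal on \(\R\); compare~\cite{sontagwang}.

\subsection{Brief summary of the linear case}

\begin{proposition}[{\cite[Theorem~2]{yanglee}}]\label{prop:linear}
Let the plant be linear, controllable and observable, with no eigenvalue in common with \(S_g\).
The recorded vectors \((u,\ldots,u^{(L-1)},y,\ldots,y^{(L-1)})\) span the space of all such vectors of the plant
\begin{enumerate}[label=(\alph*)]
\item for no \(x(0)\), if \(N_g<L\);
\item for almost every \(x(0)\), if \(L\le N_g<L+n\);
\item for every \(x(0)\), if \(N_g\ge L+n\).
\end{enumerate}
\end{proposition}

Identification among linear models of order at most \(\bar n\ge n\) corresponds to \(L=\bar n+1\), and no smaller generator works.
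To see this, describe the plant by \(a(\partial_t)y=b(\partial_t)u\) with \(\deg a=\bar n\), inserting a common factor if needed.
If \(N_g\le\bar n\), adding the characteristic polynomial of \(S_g\) to \(b\) gives a different proper system that explains the same data.

We will obtain the same three cases for nonlinear plants, with \(\bar n+1\) replaced by \(\bar n-n+\kappa\).

\section{Data generated by signal generators}

For a linear plant, the content of an experiment is measured by the dimension of the span of \((w(t),x(t))\).
We replace subspaces by bounded subanalytic sets.
These are the projections of bounded sets that are described, near each point of the ambient space, by finitely many analytic equations and inequalities.
We use the following facts~\cite{bm,vdd}.
\begin{enumerate}[label=(S\arabic*)]
\item Bounded subanalytic sets are closed under finite unions, intersections, differences, closures and projections. Taking the closure preserves dimension, and a map with bounded subanalytic graph does not increase it.
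\item If a projection of such a set \(E\) has dimension at least \(D\), then there is an analytic map from a ball of \(\R^D\) into \(E\) whose projection is an immersion.
\item If all fibers of \(E\) over a circle have dimension at least \(n\), then \(\dim E\ge n+1\).
\item The common zeros, in a closed box, of any family of analytic functions on \(\R^k\) form such a set. This holds because the ring of functions analytic near the box is Noetherian~\cite{frisch}.
\end{enumerate}
For a bounded set \(\Gamma\), let \(\dim_*\Gamma\) be the least dimension of a bounded subanalytic set containing \(\Gamma\).
The \emph{dimension of an experiment} with bounded \(w\) and \(x\) is
\[
D\coloneqq\dim_*\{(w(t),x(t)):t\ge0\}.
\]

\subsection{Stable generators}

Put \(A=\partial_xf(0,0)\), \(B=\partial_uf(0,0)\) and \(C=\partial_xh(0,0)\).

\begin{assumption}\label{ass:ct}
The plant is analytic, \(f(0,0)=0\), \(B\ne0\) and \(C\ne0\).
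The matrices \(A\) and \(S_g\) are Hurwitz, and their \(n+N_g\) eigenvalues are linearly independent over \(\Q\).
\end{assumption}

The last condition strengthens the disjointness of spectra in Proposition~\ref{prop:linear}.
It holds for almost all pairs of Hurwitz matrices.
Let \(\mathscr X\) be the basin, that is, the set of initial states for which \(x(t)\to0\).
It is open, and it contains the origin when \(w_0\) is small.

\begin{lemma}\label{lem:dim}
Under Assumptions~\ref{ass:gen}--\ref{ass:ct}, \(D\ge N_g\) for every \(x(0)\in\mathscr X\), and \(D=N_g+n\) for almost every \(x(0)\in\mathscr X\).
\end{lemma}
\begin{proof}
By Poincar\'e's theorem~\cite[Chapter~5]{arnold}, an analytic vector field or local diffeomorphism with an exponentially stable nonresonant equilibrium is conjugate to its linear part by an analytic map tangent to the identity.
Rational independence excludes resonances, so this applies to the interconnection.
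Let \(\Pi\) solve \(A\Pi+BL_g=\Pi S_g\).
Composing \(x-\Pi w\) with the conjugacy gives analytic coordinates \((w,\bar x)\) near the origin in which
\[
\dot w=S_gw,\qquad \dot{\bar x}=A\bar x.
\]
For \(x(0)\in\mathscr X\), the trajectory stays in a compact part of this chart from some integer time \(t_0\) on.

For all but countably many \(\tau>0\), the eigenvalues of \(\operatorname{diag}(e^{\tau S_g},e^{\tau A})\) are multiplicatively independent.
Sample the trajectory at the times \(t_0+k\tau\).
By (S1) and Lemma~\ref{lem:orbit} in the Appendix, \(D\) is at least the number of nonzero eigen-coordinates of \((w(t_0),\bar x(t_0))\).
All \(N_g\) eigen-coordinates of \(w(t_0)\) are nonzero by controllability.

For each \(t_0\), the map \(x(0)\mapsto\bar x(t_0)\) is a local diffeomorphism where it is defined.
So the initial states for which an eigen-coordinate of \(\bar x(t_0)\) vanishes form a null set.
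The union of these sets over \(t_0\) is also null.
\end{proof}

\subsection{Sinusoidal generators}

\begin{lemma}\label{lem:sin}
Let the plant be analytic.
\begin{enumerate}[label=(\alph*)]
\item If \(u\) is a sum of \(r\) nonzero sinusoids with rationally independent frequencies and \(x\) is bounded, then \(D\ge r\).
\item Let \(u\) be one nonzero sinusoid. Suppose that the plant has a response of the same period whose Floquet multipliers are multiplicatively independent and of modulus less than one. Then \(D\ge n+1\) for almost every \(x(0)\) in its basin.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), \(w(t)\) is dense in a torus of dimension \(r\), so (S1) applies.

In (b), let \(\tau\) be the period, and linearize the period map by Poincar\'e's theorem.
As in Lemma~\ref{lem:dim}, for almost every \(x(0)\) in the basin, each tail of the sequence \(x(k\tau)\) has \(\dim_*\) equal to \(n\).
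The flow is an analytic local diffeomorphism, so the same is true of \(x(t_0+k\tau)\) for every \(t_0\ge0\).
Now apply (S3) over the circle traced by \(w\).
\end{proof}

\section{Nonlinear relaxation of the fundamental lemma}

\subsection{Almost every plant is rigid}

Call \((w,x)\) \emph{regular} if \(x\), \(f(x,L_gw)\) and \(\partial_xh(x,L_gw)\) are all nonzero.
Consider a smooth curve \((w(\tau),x(\tau))\) of regular points along which
\begin{equation}\label{eq:law}
Y_j(w(\tau),x(\tau))=q_j(w(\tau)),\qquad j=0,1,\ldots,
\end{equation}
for some polynomials \(q_j\) of degree at most \(j+1\).
We call the plant \emph{rigid} for \((L_g,S_g)\) if \(x(\tau)\) is constant on every such curve.

For a linear plant, every \(Y_j\) is linear.
Then~\eqref{eq:law} holds on every straight line along which \(w\) varies, so a minimal linear plant is not rigid.
The next theorem shows that this is exceptional.
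Put
\[
J=n+N_g+1,\qquad
R=1+N_g^2+N_g+\sum_{j=1}^{J}\binom{N_g+j+1}{N_g}.
\]
Fix \(d\ge R(J+1)+1\), and let \(\mathscr P\) be the span of the monomials in \(x\) of degrees \(2,\ldots,d\).

\begin{theorem}\label{thm:rigid}
Let \(f\) and \(h\) be arbitrary smooth maps.
The following plants are rigid for every generator of dimension \(N_g\):
\begin{enumerate}[label=(\alph*)]
\item \((f,h+p)\), for almost every \(p\in\mathscr P\);
\item \((f+p,h)\), for almost every \(p\in\mathscr P^n\).
\end{enumerate}
\end{theorem}

These perturbations preserve the linearization at the origin and the input-affine form.
In (a) the dynamics may be linear, and in (b) the output may be a single state coordinate.

\begin{proof}
Let \(\zeta\) collect the entries of \(S_g\) and \(L_g\), the coefficients of \(q_1,\ldots,q_J\), and \(R\) points \((w^i,x^i)\).
It has \(R-1+R(n+N_g)=RJ-1\) components.
Consider the open set of pairs \((p,\zeta)\) for which the \(x^i\) are distinct and the points are regular for the perturbed plant.
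On this set define a smooth map \(G\) into \(\R^{RJ}\) by
\[
G_{ij}=Y_j(w^i,x^i)-q_j(w^i),\quad 1\le i\le R,\ 1\le j\le J,
\]
where \(Y_j\) is computed for the perturbed plant.

We claim that \(\partial_pG\) is surjective.
Fix \(i\) and put \(x^0=0\).
For \(k\ne i\), choose an affine function \(\lambda_k\) with \(\lambda_k(x^k)=0\) and \(\lambda_k(x^i)=1\), and set
\[
\chi=\lambda_0^2\prod_{k\ne0,i}\lambda_k^{J+1}.
\]
The value \(Y_j(w^k,x^k)\) depends only on the derivatives of \(p\) at \(x^k\) of order at most \(j\).
So a variation of \(p\) divisible by \(\chi\) leaves \(G_{kj}\) unchanged for \(k\ne i\).

Let \(x(t)\) be the response starting at \((w^i,x^i)\).
Since \(\dot x(0)\ne0\), there is an affine function \(\lambda\) with \(\lambda(x(t))=t+O(t^2)\).
Let \(1\le l\le J\).

In case (a), the variation \(\chi\lambda^l\in\mathscr P\) changes the output by \(t^l+O(t^{l+1})\).
In case (b), choose \(b\in\R^n\) with \(\partial_xh\,b=1\) at the point, and use the variation \(b\chi\lambda^{l-1}\in\mathscr P^n\).
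The variational equation then has forcing \(bt^{l-1}+O(t^l)\), so the first variation of the output is \(t^l/l+O(t^{l+1})\).
In both cases the variation of \(G_{ij}\) is zero for \(j<l\) and nonzero for \(j=l\).
This triangular structure proves the claim.

Hence \(G^{-1}(0)\) is empty or a manifold whose dimension is one less than that of the space of perturbations.
Its projection to that space has measure zero.
If a perturbed plant is not rigid for some generator, a curve satisfying~\eqref{eq:law} contains \(R\) points with distinct \(x^i\).
Then \(p\) lies in this projection.
\end{proof}

\begin{remark}\label{rem:example}
Rigidity can sometimes be checked by hand.
Let \(N_g=1\) and \(a_1,\ldots,a_n>0\), and consider
\[
y^{(n)}+\sum_{i=1}^na_i\bigl(e^{y^{(i-1)}}-1\bigr)=u,\qquad x_i=y^{(i-1)}.
\]
On a curve satisfying~\eqref{eq:law}, \(x_i=q_{i-1}(w)\).
If \(w\) is constant, so is \(x\).
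Otherwise \(\sum_ia_ie^{q_{i-1}(w)}\) is a polynomial on an interval.
Exponentials of polynomials with pairwise nonconstant differences are linearly independent over \(\R[w]\), and positive coefficients cannot cancel.
So \(q_0,\ldots,q_{n-1}\) are constant, and the plant is rigid.
\end{remark}

\subsection{Models that reproduce a family of responses}

A \emph{family of responses of dimension at least \(D\)} consists of a manifold \(M\) with a smooth vector field and a smooth map \((w,x):M\to\R^{N_g+n}\).
This map must have rank at least \(D\) everywhere and take integral curves to solutions of the interconnection.
A model \emph{reproduces} the family if there is a smooth map \(z:M\to\R^{\tilde n}\) such that
\[
\dot z=\tilde f(z,u),\qquad \tilde h(z,u)=h(x,u)\qquad\text{on }M.
\]
Here \(u=L_gw\), and the dot is the derivative along the vector field.
The next result needs neither analyticity nor stability.

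\begin{theorem}\label{thm:family}
Let the plant be rigid, and let \((w,x)\) be regular on a dense subset of a family \(M\) of dimension at least \(D\).
Suppose that a smooth model of order \(\tilde n\le D-\kappa\) reproduces the family.
Then every point of an open dense subset of \(M\) has a neighborhood with the following properties.
The map \((z,u)\) takes it onto \(V\times I\), where \(V\subset\R^{\tilde n}\) is a submanifold and \(I\) is an open interval.
Moreover, \(x=\Psi(z)\) there, for a smooth map \(\Psi:V\to\R^n\) satisfying
\begin{equation}\label{eq:sim}
\begin{gathered}
\tilde f(z,u)\in T_zV,\qquad d\Psi(z)\tilde f(z,u)=f(\Psi(z),u),\\
\tilde h(z,u)=h(\Psi(z),u)
\end{gathered}
\end{equation}
for all \((z,u)\in V\times I\).
\end{theorem}

Thus the model predicts the response to \emph{every} input with values in \(I\), for as long as its state remains in \(V\).
If \(x:M\to\R^n\) is a submersion and \(\tilde n=n\), then \(\Psi\) is a local change of coordinates.

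\begin{proof}
Put \(u_i=L_gS_g^iw\) and
\[
\Phi_0=z,\qquad\Phi_1=(z,u_0),\qquad\Phi_2=(z,u_0,u_1).
\]
Their ranks \(e_0,e_1,e_2\) are locally constant on an open dense set, and we work near a point of that set.
By the constant rank theorem, a smooth function that is constant along curves in the fibers of \(\Phi_k\) is locally a smooth function of \(\Phi_k\).

\emph{Step 1: \(x\) is a function of \(\Phi_{\kappa-1}\).}
Differentiating the output identity along the vector field gives
\[
Y_j(w,x)=\tilde h_j(z,u_0,\ldots,u_j)\quad\text{on }M.
\]
On a fiber of \(\Phi_{\kappa-1}\), Lemma~\ref{lem:poly} makes the right side a fixed polynomial in \(w\) of degree at most \(j+1\).
By rigidity, \(dx\) vanishes on \(\ker d\Phi_{\kappa-1}\) at regular points.
By continuity it does so throughout the neighborhood.

\emph{Step 2: \(e_\kappa=e_0+\kappa\).}
Suppose that \(u_{\kappa-1}\) is a function of \(\Phi_{\kappa-1}\).
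Since \(\dot z=\tilde f(z,u_0)\) and \(\dot u_0=u_1\), the functions of \(\Phi_{\kappa-1}\) are then closed under time differentiation.
They include every \(u_i\), and hence \(w\), by observability.
They also include \(x\), by Step~1.
So \(D\le\tilde n+\kappa-1\), a contradiction.

Therefore \(e_\kappa=e_{\kappa-1}+1\).
If \(\kappa=2\), we also have \(e_1=e_0+1\).
Otherwise \(u_0\) would be a function of \(z\), and \(u_1\) would be a function of \(\Phi_1\).

\emph{Step 3.}
Let \(V\) be the local image of \(z\).
By Step~2, \(\Phi_\kappa\) is a submersion into \(V\times\R^\kappa\).
After shrinking, its image is \(V\times I\) if \(\kappa=1\), and \(V\times I\times I'\) if \(\kappa=2\), with open intervals \(I\) and \(I'\).
Since \(\tilde f(z,u_0)=\dot z\), it is tangent to \(V\).

If \(\kappa=1\), Step~1 gives \(x=\Psi(z)\).
If \(\kappa=2\), it gives \(x=\Psi(z,u_0)\), and differentiation yields
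\[
f(\Psi,u_0)=\partial_z\Psi\,\tilde f(z,u_0)+\partial_{u_0}\Psi\,u_1
\]
on \(V\times I\times I'\).
Only the last term depends on \(u_1\), so \(\partial_{u_0}\Psi=0\).
In both cases, differentiating \(x=\Psi(z)\) and using the output identity gives~\eqref{eq:sim}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:family} applies to nonlinear moments~\cite{astolfi}.
Take for \(M\) an open set of generator states, and let \(x=\pi(w)\) be a smooth solution of \(\partial_w\pi\,S_gw=f(\pi,L_gw)\) with dense regular points.
If the plant is rigid and \(N_g\ge n+2\), every model of order \(n\) with the same moment \(h(\pi(w),L_gw)\) satisfies~\eqref{eq:sim}.
For linear plants the corresponding number is \(2n+1\).
\end{remark}

\subsection{New fundamental lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:gen}--\ref{ass:ct} hold, and let the plant be rigid.
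Let \(\bar n\ge n\), \(T>0\), and
\[
L=\bar n-n+\kappa .
\]
\begin{enumerate}[label=(\alph*)]
\item If \(N_g<L\), the data is informative for order \(\bar n\) for no \(x(0)\in\mathscr X\).
\item If \(L\le N_g<L+n\), it is informative for order \(\bar n\) for almost every \(x(0)\in\mathscr X\).
\item If \(N_g\ge L+n\), it is informative for order \(\bar n\) for every \(x(0)\in\mathscr X\).
\end{enumerate}
\end{theorem}

For almost all initial states, the required dimension therefore depends only on the uncertainty \(\bar n-n\) in the order.
When the order is known, Theorems~\ref{thm:rigid} and~\ref{thm:main} give the following.

\begin{corollary}\label{cor:known}
Let Assumptions~\ref{ass:gen}--\ref{ass:ct} hold with \(N_g=2\), or with \(N_g=1\) in the input-affine setting.
For almost every perturbation in Theorem~\ref{thm:rigid} and almost every initial state in the basin of the perturbed plant, the data is informative for order \(n\).
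\end{corollary}

For \(n\ge2\), such inputs are too poor for Proposition~\ref{prop:linear} to give identification.
Their derivatives span at most two dimensions, so they cannot distinguish an input--output equation from the one obtained by adding the generator equation to it.
It is the requirement of a state-space realization of order \(n\) that removes this ambiguity.
For example, under Assumption~\ref{ass:ct}, one decaying exponential identifies the plant of Remark~\ref{rem:example} among input-affine models of order \(n\), from almost every state in its basin.
The same input does not identify its linearization.

Parts (b) and (c) follow from a criterion that holds for any generator with bounded state.

\begin{proposition}\label{prop:crit}
Let the plant be analytic and rigid.
Suppose that the trajectory \((w,x)\) is bounded and contains a regular point.
If \(D\ge\bar n+\kappa\), then the data is informative for order \(\bar n\).
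\end{proposition}
\begin{proof}
Take a model as in the definition of informativity.
By analyticity in \(t\), the two outputs agree on \([0,\infty)\).
So the joint trajectory \((w,x,z)\) lies in
\[
Z=\{(w,x,z)\in Q: Y_j(w,x)=\tilde Y_j(w,z)\text{ for all }j\},
\]
where \(Q\) is a large closed box.

Suppose that \(x(0)\) and \(z(0)\) are not equivalent.
By~\eqref{eq:equiv}, there are \(j\) and \(v\in\R^{j+1}\) such that
\[
\Delta(x,z)\coloneqq h_j(x,v)-\tilde h_j(z,v)
\]
is nonzero at \(t=0\).
Let \(E\) be the set of points of \(Z\) at which \(\Delta\ne0\) and \((w,x)\) is regular.
It is subanalytic by (S1) and (S4).
By analyticity in \(t\), the joint trajectory lies in \(E\) except at isolated times.
Hence the closure of the projection of \(E\) to the \((w,x)\)-space contains the whole trajectory \((w,x)\).
By (S1), that projection has dimension at least \(D\).

By (S2), there is an analytic map \(\gamma\) from a ball \(O\subset\R^D\) into \(E\) whose \((w,x)\)-part is an immersion.
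On \(M=(-\varepsilon,\varepsilon)\times O\), let \((w,x,z)(t,\sigma)\) be the joint solution starting at \(\gamma(\sigma)\).
After shrinking \(M\), this is well defined, \((w,x)\) is regular and has rank at least \(D\), and \(\Delta\ne0\) everywhere.
The outputs agree on \(M\), because all their time derivatives agree at \(t=0\).
So the model reproduces this family, with vector field \(\partial_t\).

Theorem~\ref{thm:family} gives a point of \(M\) near which~\eqref{eq:sim} holds.
There \(h_j(x,\cdot)=\tilde h_j(z,\cdot)\) on \(I\times\R^j\), and hence everywhere by analyticity.
This contradicts \(\Delta\ne0\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(x(0)\in\mathscr X\).
Since \(C\ne0\), we have \(\partial_xh\ne0\) for large \(t\).
If \(x(t)\) were constant, it would be zero, and \(f(0,u(t))\) would vanish identically.
This is impossible, because \(B\ne0\) and \(u\) takes arbitrarily small nonzero values.
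So \(x\) and \(\dot x\) vanish only at isolated times, and the trajectory contains regular points.
Lemma~\ref{lem:dim} and Proposition~\ref{prop:crit} now give (b) and (c).

For (a), first let \(\kappa=1\), so that \(n+N_g\le\bar n\).
Place a copy of the generator beside the plant, and use the output \(h(x,u)+u-L_gw\).
This input-affine model reproduces the data with bounded state.
It gives a wrong output whenever \(u(0)\ne L_gw_0\).

Now let \(\kappa=2\), so that \(n+N_g-1\le\bar n\).
By observability, \(u\) and \(\xi=(\dot u,\ldots,u^{(N_g-1)})\) are coordinates for the generator.
Thus \(\dot u=\alpha(u,\xi)\) and \(\dot\xi=\beta(u,\xi)\) with linear \(\alpha\) and \(\beta\).
Choose \(b\) with \(Cb\ne0\), and consider the model
\begin{equation}\label{eq:wrong}
\begin{gathered}
\dot\eta=f(\eta-bu,u)+b\,\alpha(u,\xi),\qquad\dot\xi=\beta(u,\xi),\\
y=h(\eta-bu,u).
\end{gathered}
\end{equation}
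It has order \(n+N_g-1\) and reproduces the data with bounded state, where \(\eta=x+bu\).

Suppose that its initial state were equivalent to \(x(0)\).
Apply the generator input up to time \(t\), and then change the input by \(\varepsilon\) along a ramp whose duration tends to zero.
In the limit,
\[
h(x(t)-b\varepsilon,u(t)+\varepsilon)=h(x(t),u(t)+\varepsilon)\quad\text{for all }\varepsilon.
\]
So \(\partial_xh(x(t),u(t))\,b=0\) for every \(t\).
Letting \(t\to\infty\) contradicts \(Cb\ne0\).
\end{proof}

Combining Proposition~\ref{prop:crit} with Lemma~\ref{lem:sin} covers inputs that do not decay.

\begin{corollary}\label{cor:sin}
Let the plant be analytic and rigid, and consider experiments that contain a regular point.
\begin{enumerate}[label=(\alph*)]
\item Every bounded response to a sum of \(\bar n+\kappa\) nonzero sinusoids with rationally independent frequencies is informative for order \(\bar n\).
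\item In the input-affine setting, and under the hypotheses of Lemma~\ref{lem:sin}(b), the response to one sinusoid is informative for order \(n\), for almost every initial state in the basin.
\end{enumerate}
\end{corollary}

\section{Discrete-time fundamental lemma}

Now consider
\begin{equation}\label{eq:dt}
x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t),u(t)),
\end{equation}
driven by \(w(t+1)=S_gw(t)\), \(u(t)=L_gw(t)\).
Future outputs of a model need not be polynomial in the inputs, so Lemma~\ref{lem:poly} is no longer available.
The threshold for known order is nevertheless the same.

\subsection{Informative data in discrete time}

Two states are equivalent if they give the same outputs for all input sequences.
We record the data for all \(t\ge0\).
We call it \emph{informative for order \(n\)} if, for every analytic model of order at most \(n\) that reproduces it with bounded state, \(z(t)\) is equivalent to \(x(t)\) for all large \(t\).
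Equivalence at one time implies equivalence at all later times.

\begin{assumption}\label{ass:dt}
The plant is analytic, \(\partial_xf\) is invertible everywhere, \(f(0,0)=0\), \((A,B)\) is controllable and \(C\ne0\).
The \(n+N_g\) eigenvalues of \(A\) and \(S_g\) are nonzero, of modulus less than one, and multiplicatively independent.
\end{assumption}

Let \(h^0\) be any analytic output map, and take \(h=h^0+p\) with
\begin{equation}\label{eq:random}
p(x)=\sum_{|\alpha|\ge2}c_\alpha\frac{x^\alpha}{\alpha!}.
\end{equation}
The \(c_\alpha\) are independent and uniform on \([-\varepsilon,\varepsilon]\), for any fixed \(\varepsilon>0\).
As before, \(\mathscr X\) is the set of initial states for which \(x(t)\to0\).

\subsection{New fundamental lemma for discrete-time systems}

\begin{theorem}\label{thm:dt}
Fix \(f\), \(h^0\) and a generator satisfying Assumptions~\ref{ass:gen} and~\ref{ass:dt}.
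With probability one in~\eqref{eq:random}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If \(N_g=1\), the data is informative for order \(n\) for no \(x(0)\in\mathscr X\).
\item If \(N_g\ge2\), it is informative for order \(n\) for almost every \(x(0)\in\mathscr X\).
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), choose \(b\) with \(Cb\ne0\).
As in~\eqref{eq:wrong}, the model
\[
z^+=f(z-bu,u)+bS_gu,\qquad y=h(z-bu,u)
\]
reproduces the data with \(z=x+bu\).
The derivative of its output with respect to the current input differs from that of the plant by \(-\partial_xh\,b\).
This is nonzero for large \(t\), which proves (a).

For (b), regard the state, input and output at time \(t\) as analytic functions \(x_t,u_t,y_t\) of the initial point \(m=(w,x)\in\R^{N_g+n}\).
The pair \((w,x_t)\) is a local coordinate system everywhere.
The differentials \(du_t\) and \(du_{t+1}\) are independent, because \(N_g\ge2\), the generator is observable, and \(S_g\) is invertible.

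\emph{Step 1: the event of probability one.}
Call \(m\) good if
\begin{enumerate}[label=(\roman*)]
\item the points \(x_t(m)\), \(t\ge0\), are distinct and nonzero;
\item for \(t<s\le t+n\), some tangent vector \(v\) at \(m\) satisfies \(dx_t\,v=0\), \(du_s\,v=0\) and \(dx_s\,v\ne0\).
\end{enumerate}
Each condition in (i) fails only on a proper analytic subset, since the matrices \(A^t\) are distinct and nonzero.
Condition (ii) says that \((x_t,u_s,x_s)\) has rank at least \(n+2\), and it holds at the origin.
Indeed, choose \(v\) there with \(dx_t\,v=0\), \(du_s\,v=0\) and \(du_{s-1}\,v\ne0\).
Then controllability gives
\[
dx_s\,v=\sum_{i=t}^{s-1}A^{s-1-i}B\,(du_i\,v)\ne0 .
\]
So almost every point is good.
Fix a countable dense set \(\mathscr M\) of good points.

For \(m\in\mathscr M\), let \(\Bbbk_m\subset\R\) be the countable field generated by the Taylor coefficients of all \(x_t,u_t\) at \(m\) and of \(h^0\) at all \((x_t(m),u_t(m))\).
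Polynomials without constant and linear terms can take arbitrary finite jets at finitely many distinct nonzero points.
Conditioning on the \(c_\alpha\) of high degree, we see that any finitely many Taylor coefficients of \(p\) at the points \(x_t(m)\) have a joint density.
Hence, with probability one, for every \(m\in\mathscr M\), all these coefficients are algebraically independent over \(\Bbbk_m\).
Fix such a \(p\).

\emph{Step 2: from one response to a family.}
The proof of Lemma~\ref{lem:dim}, with Poincar\'e's theorem for maps, gives \(D=N_g+n\) for almost every \(x(0)\in\mathscr X\).
Take such an initial state.
Suppose that a model of order \(\tilde n\le n\) reproduces the data with bounded state, and that its state is never equivalent to that of the plant.

In a large closed box, consider the triples \((w,x,z)\) from which the two outputs agree forever but the states at time one are not equivalent.
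They form a subanalytic set that contains the joint trajectory.
By (S2), this set contains the graph of an analytic map \(z_0\) on an open set \(O\subset\R^{N_g+n}\).
Define
\[
\Phi_t=(z_t,u_t),\qquad z_{t+1}=\tilde f(\Phi_t),
\]
so that \(y_t=\tilde h(\Phi_t)\) on \(O\).
Fix \(m\in O\cap\mathscr M\) and \(t\ge0\).

For \(s\ge t\), let \(\Omega_s\) be the row of derivatives of the model output at time \(s\) with respect to its state at time \(t\), with the inputs held fixed.
Modulo \(\spanop(dw)\),
\[
\Omega_s\,dz_t=dy_s=\partial_xh(x_s,u_s)\,dx_s .
\]
At \(m\), the Jacobians \(\partial x_s/\partial x\) are invertible matrices over \(\Bbbk_m\).
The entries of the gradients \(\partial_xh(x_s,u_s)\) are algebraically independent over \(\Bbbk_m\).
So the \(n\) covectors with \(t<s\le t+n\) are independent modulo \(\spanop(dw)\).
It follows that \(\tilde n=n\) and that
\begin{equation}\label{eq:rows}
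\Omega_t=\sum_{s=t+1}^{t+n}a_s\Omega_s
\end{equation}
for some analytic germs \(a_s\) at \(m\).

\emph{Step 3: varying the output map.}
Let \(g\) be any polynomial on \(\R^n\).
In characteristic zero, a derivation can be prescribed freely on algebraically independent elements and then extended to any larger field.
So there is a derivation \(\delta:\R\to\R\) that vanishes on \(\Bbbk_m\), sends the Taylor coefficients of \(p\) at \(x_t(m)\) to those of \(g\), and sends those at \(x_s(m)\), \(s\ne t\), to zero.
Apply \(\delta\) coefficientwise to power series at \(m\).
Then
\[
\delta x_s=0,\quad\delta u_s=0,\quad\delta y_t=g(x_t),\quad\delta y_s=0\ \ (s\ne t).
\]

Write \(G(\Phi)\) for a formal power series \(\sum g_\alpha(\Phi-\Phi(m))^\alpha\).
By the Leibniz rule, \(\delta(G(\Phi))-\nabla G(\Phi)\,\delta\Phi\) is again a formal series in \(\Phi-\Phi(m)\).
Therefore
\begin{align*}
\delta z_{s+1}&=\partial_z\tilde f(\Phi_s)\,\delta z_s+F_s(\Phi_s),\\
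\delta y_s&=\partial_z\tilde h(\Phi_s)\,\delta z_s+H_s(\Phi_s)
\end{align*}
for some formal series \(F_s\) and \(H_s\).
Solve this recursion from time \(t\), and form \(\delta y_t-\sum_sa_s\delta y_s\).
The terms in \(\delta z_t\) cancel by~\eqref{eq:rows}, which leaves
\[
g(x_t)=\sum_{s=t}^{t+n}\sum_{i=0}^{n}b_{si}\,G_{si}(\Phi_s).
\]
Here the \(G_{si}\) are formal series, and the analytic germs \(b_{si}\) do not depend on \(g\).

By Lemma~\ref{lem:web} in the Appendix, \(\spanop(dx_t)\subset\spanop(d\Phi_s)\) for some \(s\) with \(t\le s\le t+n\).
The spans are over the field of meromorphic germs at \(m\).
Since \(\Phi_s\) has \(n+1\) components, it follows that \(\spanop(d\Phi_s)=\spanop(dx_t,du_s)\).
In particular, \(dy_s\in\spanop(dx_t,du_s)\).
This also holds at the point \(m\), where \(dx_t\) and \(du_s\) are independent.

If \(s>t\), take \(v\) as in (ii), with entries in \(\Bbbk_m\).
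Then \(\partial_xh(x_s,u_s)\,dx_s\,v=0\) at \(m\), contrary to algebraic independence.
Hence \(s=t\), and we have shown that
\begin{equation}\label{eq:span}
\spanop(dz_t,du_t)=\spanop(dx_t,du_t)\quad\text{for all }t\ge0.
\end{equation}

\emph{Step 4: equivalence.}
By~\eqref{eq:span} at time \(t\) and the invertibility of \(\partial_xf\), the components of \(dz_{t+1}\) lie in \(\spanop(dx_{t+1},du_t)\).
By~\eqref{eq:span} at time \(t+1\), they lie in \(\spanop(dx_{t+1},du_{t+1})\).
These two spaces intersect in \(\spanop(dx_{t+1})\).
So, for each \(t\ge1\), \(z_t=\Psi_t(x_t)\) near \(m\), for an analytic germ \(\Psi_t\).
Since \((x_t,u_t)\) is a submersion,
\[
\Psi_{t+1}(f(x,u))=\tilde f(\Psi_t(x),u),\quad h(x,u)=\tilde h(\Psi_t(x),u)
\]
for all \((x,u)\) near \((x_t(m),u_t(m))\).

Starting from \(x_1(m)\) and \(z_1(m)\), the outputs over any finite horizon therefore agree on an open set of input sequences.
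By analyticity they agree for all input sequences.
So these two states are equivalent, contrary to the choice of \(z_0\).
\end{proof}

\section{Conclusion}

For linear plants, the signal generator must grow with the order of the plant.
Under our stability and independence assumptions, a generator of dimension two is enough for almost every analytic plant of known order, in both continuous and discrete time.
In continuous time, each unit of uncertainty in the order costs exactly one more dimension.

We have not given a reconstruction algorithm or an error bound under noise.
Since the linearization is not identifiable from the same inputs, poor conditioning should be expected for nearly linear plants.
We also leave open whether generic polynomial plants of low degree are rigid, and whether Theorem~\ref{thm:dt} extends to an unknown order.

\appendix

The first lemma is a concrete form of the valuation inequality for subanalytic sets.
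We use two results from~\cite[Theorem~0.1 and Corollary~4.9]{bm}.
First, a compact subanalytic set is the analytic image of a compact analytic manifold of the same dimension.
Second, let an analytic function on a manifold vanish identically on no component.
After composition with a proper analytic surjection from a manifold of the same dimension, it is locally a monomial times a nonvanishing function.

\begin{lemma}\label{lem:orbit}
Let \(G\) be a real square matrix whose eigenvalues are nonzero, of modulus less than one, and multiplicatively independent.
If a real vector \(v\) has \(r\) nonzero eigen-coordinates, then \(\dim_*\{G^kv:k\ge0\}=r\).
\end{lemma}
\begin{proof}
The eigenvalues are simple, so the orbit spans a subspace of dimension \(r\).
Restrict \(G\) to this subspace, and assume \(r\ge1\).
Let \(\rho\in(0,\infty)^a\) list the moduli of the eigen-coordinates, one for each real eigenvalue and one for each conjugate pair.
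Let \(\theta\in[0,2\pi)^b\) list their arguments, one for each pair.
Then \(r=a+b\).

Along the orbit, \(k^{-1}\log\rho(k)\) tends to the vector \(\ell\) of the corresponding numbers \(\log|\mu_i|\).
Multiplicative independence, applied to products of the \(|\mu_i|^2\), shows that the entries of \(\ell\) are independent over \(\Q\).
Applied to products of the \(\mu_i/\bar\mu_i\), it shows, by Kronecker's theorem, that every tail of \(\theta(k)\) is dense.

Suppose that \(\dim_*\) of the orbit is less than \(r\).
By (S1), the points \((\rho(k),\theta(k))\) lie in a compact subanalytic set of dimension less than \(r\).
Apply the two results above, the second to \(\rho_1\cdots\rho_a\), after discarding the components on which this product vanishes identically.
The points then lift to points \(s(k)\) of a compact analytic manifold \(N\) with \(\dim N<r\).
On \(N\), the map \(\theta\) is analytic, and locally
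\[
\rho_i=U_i\prod_ls_l^{\alpha_{il}},
\]
with nonvanishing \(U_i\) and integers \(\alpha_{il}\ge0\).

Let \(s^*\) be a limit point of \(s(k)\), and use such coordinates centered at \(s^*\).
Along a subsequence, \(\log\rho(k)\) stays within bounded distance of the column space of \((\alpha_{il})\).
So \(\ell\) lies in this rational subspace, which must be all of \(\R^a\).
Hence at least \(a\) coordinate hyperplanes of the zero set of \(\rho_1\cdots\rho_a\) meet at \(s^*\).

The points of \(N\) with this property lie in countably many submanifolds of dimension at most \(\dim N-a<b\).
If \(b=0\), there is no such point, which contradicts compactness.
If \(b>0\), their image under \(\theta\) has measure zero.
But every point of \((0,2\pi)^b\) equals \(\theta(s^*)\) for some limit point \(s^*\), a contradiction.
\end{proof}

The second lemma is a formal version of a fact familiar from the theory of linear superpositions~\cite{vh}.

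\begin{lemma}\label{lem:web}
Let \(\xi,\Phi_1,\ldots,\Phi_r\) be germs of analytic maps at a point, and let \(b_1,\ldots,b_r\) be germs of analytic functions.
Suppose that for every polynomial \(g\) there are formal series \(G_i\) with
\[
g(\xi)=\sum_{i=1}^rb_i\,G_i(\Phi_i).
\]
Then \(\spanop(d\xi)\subset\spanop(d\Phi_i)\) for some \(i\), over the field \(K\) of meromorphic germs.
\end{lemma}
\begin{proof}
Discard the terms with \(b_i=0\), and suppose that the conclusion fails.
Then there are vector fields \(V_i\) over \(K\) with \(V_i\Phi_i=0\) and \(V_i\xi\ne0\).
Choose a real linear combination \(\varphi\) of the components of \(\xi\) such that \(V_i\varphi\ne0\) for all \(i\).

Let \(\mathscr D\) be the ring of linear differential operators over \(K\), filtered by order.
It acts on quotients of formal series, and its graded ring is a polynomial ring over \(K\).
The operator \(P_i=V_i-(V_ib_i)/b_i\) annihilates \(b_iG_i(\Phi_i)\).
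So the left ideal \(\mathscr I=\bigcap_i\mathscr DP_i\) annihilates \(g(\xi)\) for every polynomial \(g\).

The module \(\mathscr D/\mathscr I\) embeds in \(\bigoplus_i\mathscr D/\mathscr DP_i\).
For finitely generated modules, the radical of the annihilator of the graded module is independent of the good filtration, and it can only grow on passing to a submodule~\cite[Appendix~D]{htt}.
For the direct sum, this radical contains the product of the symbols of the \(V_i\).
Hence some \(P\in\mathscr I\) has a power of that product, say the \(k\)-th, as its principal symbol.

For a polynomial \(g\) in one variable, the chain rule gives
\[
0=P\,g(\varphi)=\sum_{j=0}^{kr}c_j\,g^{(j)}(\varphi),\qquad c_{kr}=\prod_i(V_i\varphi)^k\ne0,
\]
where the \(c_j\in K\) do not depend on \(g\).
Taking \(g(\tau)=1,\tau,\tau^2,\ldots\) shows in turn that every \(c_j\) is zero, a contradiction.
\end{proof}

\begin{thebibliography}{99}

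\bibitem{willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Syst. Control Lett.}, vol.~54, pp.~325--329, 2005.

\bibitem{shakouri} A.~Shakouri, H.~J. van Waarde, and M.~K. Camlibel, ``A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs,'' arXiv:2503.12489, 2025.

\bibitem{yanglee} Y.~J. Yang and J.~G. Lee, ``A note on input signal generators: A relaxation of Willems' fundamental lemma in the SISO case,'' arXiv:2604.05964, 2026.

\bibitem{sussmann} H.~J. Sussmann, ``Existence and uniqueness of minimal realizations of nonlinear systems,'' \emph{Math. Systems Theory}, vol.~10, pp.~263--284, 1977.

\bibitem{sontagwang} E.~D. Sontag and Y.~Wang, ``Uniformly universal inputs,'' in \emph{Analysis and Design of Nonlinear Control Systems}. Springer, 2008.

\bibitem{sontag} E.~D. Sontag, ``For differential equations with \(r\) parameters, \(2r+1\) experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, pp.~553--583, 2002.

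\bibitem{swm} E.~D. Sontag, Y.~Wang, and A.~Megretski, ``Input classes for identifiability of bilinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~54, pp.~195--207, 2009.

\bibitem{boulle} N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend, ``One-shot identification of analytic systems,'' arXiv:2611.30470, 2026.

\bibitem{musavi} N.~Musavi, Z.~Guo, G.~E. Dullerud, and Y.~Li, ``Finite sample identification of analytic nonlinear systems,'' arXiv:2608.29908, 2026.

\bibitem{loman} T.~E. Loman, A.~P. Browning, and R.~E. Baker, ``Structural functional identifiability and model discovery in differential equation models,'' arXiv:2606.30289, 2026.

\bibitem{lin} J.-S. Lin and I.~Kanellakopoulos, ``Nonlinearities enhance parameter convergence in output-feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~43, pp.~204--222, 1998.

\bibitem{takens} F.~Takens, ``Detecting strange attractors in turbulence,'' in \emph{Dynamical Systems and Turbulence}, Lecture Notes in Math., vol.~898. Springer, 1981, pp.~366--381.

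\bibitem{sauer} T.~Sauer, J.~A. Yorke, and M.~Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol.~65, pp.~579--616, 1991.

\bibitem{stark} J.~Stark, ``Delay embeddings for forced systems. I. Deterministic forcing,'' \emph{J. Nonlinear Sci.}, vol.~9, pp.~255--332, 1999.

\bibitem{informativity} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol.~65, pp.~4753--4768, 2020.

\bibitem{bm} E.~Bierstone and P.~D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol.~67, pp.~5--42, 1988.

\bibitem{vdd} L.~van den Dries and C.~Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, pp.~497--540, 1996.

\bibitem{frisch} J.~Frisch, ``Points de platitude d'un morphisme d'espaces analytiques complexes,'' \emph{Invent. Math.}, vol.~4, pp.~118--138, 1967.

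\bibitem{arnold} V.~I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd~ed. Springer, 1988.

\bibitem{astolfi} A.~Astolfi, ``Model reduction by moment matching for linear and nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~55, pp.~2321--2336, 2010.

\bibitem{vh} A.~G. Vitushkin and G.~M. Henkin, ``Linear superpositions of functions,'' \emph{Russian Math. Surveys}, vol.~22, no.~1, pp.~77--125, 1967.

\bibitem{htt} R.~Hotta, K.~Takeuchi, and T.~Tanisaki, \emph{D-Modules, Perverse Sheaves, and Representation Theory}. Birkh\"auser, 2008.

\end{thebibliography}

\end{document}
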